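\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\fix}{\mathrm{fix}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\Unif}{\mathrm{Unif}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\LCS}{\mathrm{LCS}}
\newcommand{\enc}{\mathrm{enc}}
\newcommand{\txt}{\mathrm{text}}

\begin{document}

\title{Fundamental Limits of Robust LLM Watermarking:\\ When Fixed Common Randomness Fails}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A watermark for a large language model (LLM) attains the best possible error trade-off if either its common randomness or its detector is adapted to the distribution of the text. In deployment, usually neither can be adapted: the key is drawn before the prompt is known, and the detector does not see the prompt. We determine the cost of this restriction when the text is edited before detection.
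Consider models whose length-$T$ responses have $H$ nats of entropy and lie at linear edit distance from one another. Optimizable common randomness gives them a false positive rate (FPR) of $e^{-H}$ with no misses, even at a constant rate of insertions and deletions. We prove that fixed common randomness has a threshold at edit rate $\exp(-\Theta(\sqrt{\log T\log\log T}))$. Below the threshold, one key distribution and one model-agnostic detector achieve FPR $e^{-(1-o(1))H}$ for all these models. Above it, a single attack reduces every scheme with a fixed key distribution and a model-agnostic detector to guessing on some of these models, even when $H=T^{1-\epsilon}$.
For attacks bounded in a Euclidean embedding space, we find the exact first-order worst-case exponent. For general attack metrics, we prove a dichotomy: fixed common randomness is either nearly lossless against small attacks or useless at every bounded entropy, and the first case holds exactly when the metric admits a certain embedding into Hilbert space.
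\end{abstract}

\section{Introduction}

A statistical watermark makes the output of an LLM depend on a secret key, and its detector tests for that dependence \cite{kgw,aaronson,kuditipudi}. Three properties are commonly requested \cite{kuditipudi}. The watermark should be \emph{distortion-free}, so that the text distribution is unchanged. Its detector should be \emph{model-agnostic}, needing neither the model nor the prompt. Detection should also be \emph{robust} to editing.

He et al.\ \cite{source} recently treated the key, or \emph{common randomness}, as a design variable, and asked whether it helps to optimize its distribution. For unedited text, they showed that the fundamental limit is the same with fixed continuous and with optimizable common randomness. Both of their optimal schemes use the text distribution $Q$ on the detection side. With a fixed key distribution the detector depends on $Q$, and with a model-agnostic detector the key distribution depends on $Q$. Since $Q$ changes with the prompt, a deployed system usually has to fix both. They analyze this case for one particular detector, and they leave adversarial editing as an open direction. We address the resulting question: \emph{when can a fixed key and a model-agnostic detector be as robust as a watermark whose common randomness is optimized for the model?}

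Earlier work treats parts of this question. Huang et al.\ \cite{huang} determine the minimax loss of model-agnostic watermarking without attacks. Separately, they describe the best robust watermark for a known model by a linear program. Ai and He \cite{pasa} study attacks that preserve a semantic class. Watermarks that survive a constant rate of adversarial edits are known when the entropy rate is large enough relative to the edit rate \cite{golowich,mazor}. Semantic watermarks hash a Euclidean embedding of the output \cite{semstamp,ypz}, and \cite{ypz} bounds the detection power of such a scheme in terms of a semantic entropy. On the negative side, Zhang et al.\ \cite{sand} remove watermarks with a random walk that mixes over the acceptable responses. That attack succeeds whether or not the detector knows the model, so it does not separate the two kinds of common randomness. Wang and Wang \cite{wang} use multiscale edits to rule out certain black-box constructions of pseudorandom codes.

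We consider models for which robustness ought to be easy, because their responses are far apart compared with the attack budget. The edited text then nearly identifies the original response, and optimizable common randomness loses nothing to the attack. Any remaining loss is caused by fixing the key distribution. Our main result, Theorem~\ref{thm:edit}, shows that under insertions and deletions this loss can be total. It also locates the critical edit rate up to a constant factor in the exponent. Table~\ref{tab:summary} compares the two kinds of common randomness.

Several of our tools have earlier sources. Our watermark uses the Poisson functional representation \cite{liEG,liA} of a Gaussian channel, and its detection statistic is the reciprocal of a Brown--Resnick field \cite{ksh}. Its analysis starts from the pointwise relation between information and estimation \cite{venkat}. The Euclidean converse uses hypercontractivity as in lower bounds for hashing \cite{mnp}. For edit distance, achievability uses the embedding of Ostrovsky and Rabani \cite{or}, whose distortion was recently shown to be optimal up to constants in the exponent \cite{openai}. The building block of our converse is a tree of rows with distinct prime periods, analyzed through its characters. It is modeled on the approach of \cite{openai}, and we do not claim that design as new. Multiscale random shifts appear earlier in \cite{ako}. A distortion bound alone does not control an embedder with exponentially many choices, so we prove every property of the block that we need. Finally, the dichotomy uses the duality between embeddings and Poincar\'e inequalities \cite{sbxd,tessera}, and it parallels the equivalence of sketching and embedding for norms \cite{akr}.

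\begin{table}[t]
\centering
\caption{First-order FPR exponents for models with $H$ nats of entropy at resolution $\Delta$, under attacks of radius $r$. Here $\Psi=\sqrt{\log T\log\log T}$. In the last two rows, $\Delta=2^{-13}T$, $H=T^{1-\epsilon}$ and $2\kappa^2<\epsilon<1$.}
\label{tab:summary}
\begin{tabular}{llcc}
\toprule
\textbf{Attack} & \textbf{Radius} & \textbf{Optimizable} & \textbf{Fixed}\\
\midrule
Euclidean (Thm.~\ref{thm:euclid}) & $r<\Delta/\sqrt2$ & $H$ & $(1-2r^2/\Delta^2)H$ in the worst case\\
Substitutions (Sec.~\ref{sec:euclid}) & $r\le\Delta/2$ & $H$ & at least $(1-2r/\Delta)H$\\
Insertions and deletions (Thm.~\ref{thm:edit}) & $r\le Te^{-2C\Psi}$ & $H$ & $H$\\
Insertions and deletions (Thm.~\ref{thm:edit}) & $Te^{-\kappa\Psi}\le r\le\Delta/2$ & $H$ & $0$\\
\bottomrule
\end{tabular}
\end{table}

The paper makes three contributions.
\begin{itemize}
\item We find the edit rate at which fixed common randomness passes from nearly lossless to useless. The converse allows keys of any size, unbounded computation, and entropy nearly linear in the text length.
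\item We construct a distortion-free, model-agnostic watermark for any Euclidean embedding. It has a finite-length guarantee for arbitrary models, and its worst-case exponent is optimal to first order.
\item We characterize the families of attack metrics that admit robust model-agnostic watermarking at bounded entropy. Any scheme that beats guessing implies an embedding, which in turn gives a nearly lossless scheme.
\end{itemize}

\section{Problem Formulation}

\subsection{Notation}
Logarithms are natural unless a base is shown, and $\|\cdot\|$ is the Euclidean norm. The set of couplings of $\mu$ and $\nu$ is $\Pi(\mu,\nu)$. For a channel $W$ and a function $f$, we write $Wf(x)=\sum_yW(y|x)f(y)$. For $T\ge3$, let
\[
\Psi(T)=\sqrt{\log T\,\log\log T}.
\]

\subsection{Statistical Watermarking under Attack}

\paragraph{Texts and Models}
Texts belong to a finite set $\cX$, typically $\cV^T$ for a vocabulary $\cV$. A pseudometric $d$ on $\cX$ measures the size of an edit, and $B(x,r)$ denotes a closed ball. A \emph{model} is a distribution $Q$ on $\cX$, namely the response distribution of an LLM to one prompt.

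\begin{definition}[Entropy at resolution $\Delta$]
For $\Delta,H>0$, let $\cQ(\Delta,H)$ be the set of models $Q$ such that $Q(B(x,\Delta))\le e^{-H}$ for every $x$ in the support of $Q$.
\end{definition}

This is a variant of fuzzy min-entropy \cite{frs} and a worst-case form of the semantic entropy in \cite{ypz}. Call a set \emph{separated} if its points are at pairwise distance greater than $\Delta$. The uniform distribution on a separated set of size $\lceil e^H\rceil$ belongs to $\cQ(\Delta,H)$.

\paragraph{Embedding, Attack and Detection}
The key $\zeta\sim P_\zeta$ takes values in an arbitrary measurable space $\cZ$. A distortion-free embedder for $Q$ is a coupling $P_{X,\zeta}\in\Pi(Q,P_\zeta)$. An \emph{attack of radius $r$} is a channel $W$ on $\cX$ with $W(B(x,r)|x)=1$ for all $x$. It may depend on the scheme and on $Q$, but it does not observe the key. Its output $Y$ therefore satisfies the Markov relation $\zeta\to X\to Y$.

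A detector $\gamma:\cX\times\cZ\to[0,1]$ gives the probability of declaring a text watermarked. As in \cite{source}, false alarms are controlled for every text distribution that is independent of the key. The two errors are
\[
\beta_0(\gamma,P_\zeta)=\max_{y\in\cX}\E[\gamma(y,\zeta)],\qquad
\beta_1(\gamma,P_{X,\zeta})=\sup_W\E[1-\gamma(Y,\zeta)],
\]
where $W$ ranges over attacks of radius $r$.

\paragraph{Optimization Problems}
In both problems below, the detector is chosen before the model. They differ in whether the key distribution is also chosen before the model:
\begin{align}
\beta^*_\fix(\alpha)&=\inf_{\gamma,P_\zeta:\ \beta_0\le\alpha}\ \ \sup_{Q\in\cQ(\Delta,H)}\ \ \inf_{P_{X,\zeta}\in\Pi(Q,P_\zeta)}\beta_1(\gamma,P_{X,\zeta}),\tag{P1}\label{P1}\\
\beta^*_\opt(\alpha)&=\inf_{\gamma}\ \ \sup_{Q\in\cQ(\Delta,H)}\ \ \inf_{P_{X,\zeta}:\ P_X=Q,\ \beta_0\le\alpha}\beta_1(\gamma,P_{X,\zeta}).\tag{P2}\label{P2}
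\end{align}
A supremum over an empty class is $0$. For a target miss probability $\beta\in(0,1)$, the \emph{FPR exponent} is
\[
E_\fix=\sup\{\log(1/\alpha):\ \alpha\in(0,1],\ \beta^*_\fix(\alpha)\le\beta\},
\]
and $E_\opt$ is defined in the same way. Clearly $0\le E_\fix\le E_\opt$. We suppress the dependence on $\cX$, $\Delta$, $H$, $r$ and $\beta$.

\section{Robust Watermarking with Optimizable Common Randomness}

We begin with the benchmark. It is an elementary instance of the results for a known model in \cite{source,huang}.

\begin{lemma}[Optimizable common randomness]\label{lem:opt}
If $r\le\Delta/2$, then $\beta^*_\opt(e^{-H})=0$, and hence $E_\opt\ge H$. If $\cX$ contains a separated set of size $K=\lceil e^H\rceil$, then $E_\opt\le\log K-\log(1-\beta)$ for every $r\ge0$.
\end{lemma}

\begin{IEEEproof}
Take $\zeta=X\sim Q$ and $\gamma(y,\zeta)=\one\{d(y,\zeta)\le r\}$. This detector never misses. If $B(y,r)$ contains a support point $x$, then $B(y,r)\subseteq B(x,\Delta)$. Thus $\beta_0=\max_yQ(B(y,r))\le e^{-H}$. For the upper bound, let $Q$ be uniform on a separated set $A$ of size $K$. Without an attack, the detection probability is at most $\sum_{x\in A}\E[\gamma(x,\zeta)]\le K\alpha$.
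\end{IEEEproof}

In this scheme the key is the response itself, so detection amounts to retrieval \cite{krishna}. A fixed uniform key gives the same errors if the detector knows $Q$, because the detector can regenerate the response from the key. The equivalence found in \cite{source} therefore persists for these models under attack. It remains to understand \eqref{P1}, where neither form of adaptation is allowed.

\section{Fixed Common Randomness under Euclidean Attacks}\label{sec:euclid}

All our converses start from the fact that a fixed key is independent of the prompt. Write $\gamma_\zeta=\gamma(\cdot,\zeta)$.

\begin{lemma}[Selection bound]\label{lem:select}
Fix $\gamma$, $P_\zeta$ and a channel $W$, and let $A$ be a random nonempty subset of $\cX$. Suppose that, given $A$, the key has law $P_\zeta$, the text $X$ lies in $A$, and $Y$ is drawn from $W(\cdot|X)$. Then
\[
\E[\gamma(Y,\zeta)]\le\E_\zeta\E_A\max_{x\in A}W\gamma_\zeta(x).
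\]
\end{lemma}

\begin{IEEEproof}
The left side equals $\E[W\gamma_\zeta(X)]$. Bound $W\gamma_\zeta(X)$ by its maximum over $A$, and use the independence of $A$ and $\zeta$.
\end{IEEEproof}

\subsection{A Watermark for an Arbitrary Embedding}

Fix a map $\phi:\cX\to\R^n$, such as a sentence embedding, and a parameter $h>0$. For $g\in\R^n$, define
\[
\Lambda_x(g)=\exp\big(\langle\phi(x),g\rangle-h\|\phi(x)\|^2\big),\qquad
\Lambda_Q(g)=\sum_xQ(x)\Lambda_x(g).
\]
The scheme has three parts.
\begin{enumerate}
\item \emph{Key.} Let $\zeta=(\tau_i,g_i)_{i\ge1}$, where the $\tau_i$ are the arrival times of a unit-rate Poisson process and, independently, the $g_i$ are i.i.d.\ $\mathcal N(0,2hI_n)$.
\item \emph{Embedder.} Let $J$ minimize $\tau_i/\Lambda_Q(g_i)$ over $i$. Output $x$ with probability $Q(x)\Lambda_x(g_J)/\Lambda_Q(g_J)$.
\item \emph{Detector.} Declare $y$ watermarked if $U(y):=\min_i\tau_i/\Lambda_y(g_i)$ is at most $\alpha$.
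\end{enumerate}
Only the embedder uses $Q$, and the detector is deterministic.

\begin{theorem}[Finite-length guarantee]\label{thm:scheme}
The scheme has $\beta_0\le\alpha$ and is distortion-free for every $Q$. Suppose that $Q(\phi^{-1}(D))\le e^{-h}$ for every closed unit ball $D\subset\R^n$. If $\rho\in[0,1]$ and
\begin{equation}\label{eq:scheme}
0\le\log(1/\alpha)\le(1-\rho^2)h-6\sqrt{h\log(5/\beta)},
\end{equation}
then the miss probability is at most $\beta$ under every attack with $\|\phi(Y)-\phi(X)\|\le\rho$.
\end{theorem}

Appendix~\ref{app:scheme} contains the proof. The selected vector $g_J$ is distributed as a noisy observation of $\phi(X)$. We show that this observation carries nearly $h$ nats about $X$, whatever the shape of $Q$, and that the attack removes at most about $\rho^2h$ of them.

\subsection{The Optimal Exponent}

\begin{theorem}[Euclidean attacks]\label{thm:euclid}
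Let $d(x,y)=\|\phi(x)-\phi(y)\|$ for a map $\phi:\cX\to\R^n$.
\begin{enumerate}
\item For all $\cX$, $\phi$, $\Delta$, $H$, $r$ and $\beta$,
\[
E_\fix\ge\Big(1-\frac{2r^2}{\Delta^2}\Big)H-7\sqrt{H\log(5/\beta)}.
\]
If $r<\Delta/\sqrt2$, then also $E_\opt\ge H+\log(1-2r^2/\Delta^2)$.
\item For every $\beta$, $H\ge4$ and $0<r\le\Delta/\sqrt2$, there is a finite Euclidean set $\cX$ on which
\[
E_\fix\le\Big(1-\frac{2r^2}{\Delta^2}\Big)H+C_\beta\sqrt H,
\]
where $C_\beta$ depends only on $\beta$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:euclid}. We note two consequences.

\textbf{(i) The cost of fixing the key.} Under attack, optimizing the common randomness strictly improves the fundamental limit of model-agnostic detection. In the worst case, a fixed key loses the fraction $2r^2/\Delta^2$ of the exponent. The guarantee has no dependence on the embedding dimension or the text length. For example, $r=\Delta/4$ leaves $7/8$ of the exponent to first order.

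\textbf{(ii) Substitutions.} Hamming distance is the squared Euclidean distance between one-hot encodings scaled by $1/\sqrt2$. For substitution attacks, Theorem~\ref{thm:euclid} therefore gives $E_\fix\ge(1-2r/\Delta)H-7\sqrt{H\log(5/\beta)}$. The number of substitutions may be much larger than $H$.

\section{Fixed Common Randomness under Insertions and Deletions}\label{sec:edit}

For words $x,y$ of equal length, let $d(x,y)=|x|-\LCS(x,y)$, where $\LCS$ is the length of a longest common subsequence. This metric counts deletion--insertion pairs. The Levenshtein distance lies between $d$ and $2d$.

\subsection{The Threshold}

\begin{theorem}[Main result]\label{thm:edit}
Fix a vocabulary with $|\cV|\ge2$, and equip $\cX=\cV^T$ with the metric $d$.
\begin{enumerate}
\item \emph{Achievability.} There is a constant $C$, depending only on $|\cV|$, such that for all $T\ge3$, $\Delta$, $H$, $r$ and $\beta$,
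\[
E_\fix\ge\Big(1-e^{C\Psi(T)}\frac r\Delta\Big)H-7\sqrt{H\log(5/\beta)}.
\]
\item \emph{Converse.} Fix $0<\kappa<1/\sqrt2$, and let $\Delta=2^{-13}T$ and $r=Te^{-\kappa\Psi(T)}$. There is $H=T^{1-2\kappa^2-o(1)}$ such that, for all large $T$,
\begin{equation}\label{eq:collapse}
\beta^*_\fix(\alpha)\ge1-\alpha-T^{-\log T}\quad\text{for every }\alpha,
\qquad\text{whereas}\qquad\beta^*_\opt(e^{-H})=0.
\end{equation}
\item \emph{Converse at a constant edit rate.} Fix $0<\delta\le2^{-14}$, and let $\Delta=2^{-13}T$ and $r=\delta T$. Then \eqref{eq:collapse} holds for all large $T$ with some $H\ge T/(\log T)^{O(\log\log\log T)}$.
\end{enumerate}
\end{theorem}

The proof occupies Appendices~\ref{app:block} and~\ref{app:edit}. We first interpret the statement.

\textbf{(i) From nearly lossless to useless.} Take $\Delta=2^{-13}T$ and $H=T^{1-\epsilon}$ with $0<\epsilon<1$. If the edit rate $r/T$ is at most $e^{-2C\Psi(T)}$, a fixed key achieves the exponent $(1-o(1))H$. If the rate is at least $e^{-\kappa\Psi(T)}$ with $2\kappa^2<\epsilon$, the two error probabilities sum to at least $1-o(1)$. A detector that ignores its input achieves the sum $1$.

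\textbf{(ii) Scope of the converse.} The proof uses one attack and one family of models $\{Q_s\}$, and neither depends on the scheme. One may view $s$ as a random prompt to a single LLM that the detector knows completely. The only property of the embedder that we use is that its output lies in the support of $Q_s$. The converse therefore also covers schemes that add finite biases to the logits. Allowing total variation distortion $\epsilon'$ weakens the bound by at most $\epsilon'$.

\textbf{(iii) The attack preserves the identity of the text.} In part 2, the attack changes a vanishing fraction of the text, and retrieval still works. By Theorem~\ref{thm:euclid}, the same number of substitutions would cost a fixed key only $o(H)$. There is no conflict with the constructions in \cite{golowich,mazor}, which assume a constant entropy rate.

\subsection{The Hard Models and the Attack}\label{sec:block}

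The text will be a sequence of blocks, each offering the embedder one binary choice. We now define a block.

Fix integers $L\ge1$ and $k,M\ge2$. Consider the first $k+1$ primes, and let $\bar p$ be the largest. Take the complete $k$-ary tree of height $L$ with root $o$. Assign the prime $p_o=2$ to the root. Assign to the children of each internal node $v$ the $k$ primes other than $p_v$, one to each child. Let
\[
\G=\prod_v\Z_{p_v},
\]
where the product is over all nodes, and let $e_v$ be the unit vector of node $v$.

For $z\in\G$, we define words $w_v(z)$ recursively. If $v$ is a leaf, $w_v(z)$ is the single letter $(v,z_v)$. Write $[a]w$ for the word obtained by attaching the tag $a$ to every letter of $w$. If $v$ has children $c_1,\dots,c_k$, define its $j$th \emph{row} and its word by
\begin{align*}
R_v(z,j)&=[z_v+j\bmod p_v]\big(w_{c_1}(z+je_{c_1})\cdots w_{c_k}(z+je_{c_k})\big),\\
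w_v(z)&=R_v(z,0)\,R_v(z,1)\cdots R_v(z,M-1).
\end{align*}
The word $w_v(z)$ depends only on the coordinates of $z$ in the subtree of $v$. The block is $w_o(z)$, and its length is $b=(Mk)^L$. With $u_v=e_v+\sum_ie_{c_i}$, we have
\begin{equation}\label{eq:shift}
R_v(z+u_v,j)=R_v(z,j+1).
\end{equation}

As a toy example, take $L=1$ and $k=2$. Row $j$ records $z_o+j$ modulo $2$, $z_{c_1}+j$ modulo $3$, and $z_{c_2}+j$ modulo $5$. Deleting the first row and appending a new one adds $1$ to all three coordinates. Flipping $z_o$ alone by a shift requires moving $15$ rows. When there are many children, the required shift is longer than the block.

\begin{lemma}[Properties of one block]\label{lem:block}
Let $\theta\in(0,1)$ and an integer $t\ge2$ satisfy
\begin{equation}\label{eq:params}
M\ge L\bar p^{\,2t}/\theta,\qquad k\ge4L\log_2M,\qquad k^L\ge1/\theta.
\end{equation}
There is a random element $N$ of $\G$ such that the following hold.
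\begin{enumerate}
\item For every $z$, $d(w_o(z),w_o(z+e_o))\ge b/2$.
\item For every $z$ and every value of $N$, $d(w_o(z),w_o(z+N))\le3\theta b$.
\item For $S\sim\Unif(\G)$ and every $f:\G\to[0,1]$,
\[
\E_S\max_{a\in\{0,1\}}\E_Nf(S+ae_o+N)\le\E f(S)+e^{-\theta t^L}.
\]
\end{enumerate}
\end{lemma}

In each block, the prompt specifies $S$, the model chooses $a$, and the attacker adds $N$. The two choices are far apart, and the attack is small. Even so, a detector that does not know $S$ gains almost nothing from the embedder's choice. Random row shifts cancel every Fourier component that involves a node together with only a few of its children. Each remaining component that involves the root also involves at least $t^L$ leaves, and sparse substitutions suppress it.

\section{Fixed Common Randomness under General Attack Metrics}

Substitutions and edits illustrate the two sides of a general dichotomy. Let $\mathfrak M$ be a family of finite metric spaces, for example one for each text length. We scale the metrics so that $\Delta=1$.

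\begin{theorem}[Dichotomy]\label{thm:dichotomy}
The following statements are equivalent.
\begin{enumerate}
\item \emph{Some fixed-key watermark beats guessing.} There are $r,H>0$ and $\alpha,\beta\in(0,1)$ with $\alpha+\beta<1$ such that $\beta^*_\fix(\alpha)\le\beta$ on every $\cX\in\mathfrak M$.
\item \emph{An embedding exists.} There are constants $C_1$ and $K$ such that every $\cX\in\mathfrak M$ has a map $\phi$ into a Euclidean space with two properties: $\|\phi(x)-\phi(y)\|^2\le C_1d(x,y)$ for all $x,y$, and no closed unit ball contains the image of a separated set of size $K$.
\item \emph{A fixed key is nearly lossless against small attacks.} There is a constant $C_2$ such that, for every $\cX\in\mathfrak M$, $r\ge0$, $H\ge1$ and $\beta\in(0,1)$,
\[
E_\fix\ge(1-C_2r)H-C_2\sqrt{H\log(5/\beta)}.
\]
\end{enumerate}
If statement 1 holds, one can take $K=\lceil e^H\rceil$ and $C_1=32K/\big(r(1-\alpha-\beta)^3\big)$.
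\end{theorem}

Appendix~\ref{app:dichotomy} gives the proof.

\textbf{(i) Embeddings are necessary.} Semantic watermarks assume an embedding that is stable under edits and separates different responses \cite{semstamp,ypz}. Theorem~\ref{thm:dichotomy} derives such an embedding from any scheme that works uniformly over $\mathfrak M$ at bounded entropy. Whenever such a scheme exists, the construction of Section~\ref{sec:euclid} is nearly lossless against small attacks.

\textbf{(ii) The obstruction is a random walk.} Suppose that the three statements fail. For any $r,H,\epsilon>0$, the proof gives a space in $\mathfrak M$, a distribution over models, and one attack that holds the average detection probability of every fixed-key scheme to at most $\alpha+\epsilon$. The attack is a truncated reversible random walk. In contrast to \cite{sand}, it need not mix over the responses.

\section{Conclusion and Future Work}

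For edited text and a model-agnostic detector, the value of optimizing the common randomness depends on the geometry of the attack. In Euclidean space, a fixed key loses at most the fraction $2r^2/\Delta^2$ of the exponent, and this is sharp. Under insertions and deletions, it can lose the entire exponent, and the transition occurs at edit rate $\exp(-\Theta(\sqrt{\log T\log\log T}))$.

Our achievability results are information-theoretic and concern one response. We have not bounded the running time of the scheme, and an efficient autoregressive version would be useful. Our converse is a worst-case statement about artificial models. It shows that a general guarantee of edit robustness needs an assumption beyond entropy $T^{1-\epsilon}$ and well-separated responses, but it does not say which assumptions natural language satisfies. Finally, we do not know whether the collapse in Theorem~\ref{thm:edit} can occur at a constant entropy rate.

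\appendices

\section{Proof of Theorem~\ref{thm:scheme}}\label{app:scheme}

\noindent\textbf{Step 1: False alarms and distortion.}
Let $\nu=\mathcal N(0,2hI_n)$. The function $\Lambda_x$ is the density of $\mathcal N(2h\phi(x),2hI_n)$ with respect to $\nu$. Let $\Lambda$ be any positive probability density with respect to $\nu$. By the mapping theorem, the points $(\tau_i/\Lambda(g_i),g_i)$ form a Poisson process with intensity $d\tau\otimes\Lambda\,d\nu$. Their smallest first coordinate is therefore a standard exponential variable, and the corresponding $g_i$ has law $\Lambda\,d\nu$.

Taking $\Lambda=\Lambda_y$ gives $\Pr(U(y)\le\alpha)=1-e^{-\alpha}\le\alpha$. Taking $\Lambda=\Lambda_Q$ shows that $\mathcal E=\tau_J/\Lambda_Q(g_J)$ is standard exponential and that $G=g_J$ has law $\Lambda_Q\,d\nu$. The joint law of $(X,G)$ is then $Q(x)\Lambda_x(g)\nu(dg)$. Hence $X\sim Q$ and
\[
G=2h\phi(X)+\sqrt{2h}\,Z,
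\]
where $Z$ is standard Gaussian and independent of $X$. The attack observes only $X$, so $Z$ is independent of $(X,Y)$.

\medskip\noindent\textbf{Step 2: The information density is nearly $h$.}
Put $c=\log(5/\beta)$. Condition \eqref{eq:scheme} implies $1\le c\le h$. We claim that
\begin{equation}\label{eq:info}
\Pr\Big(\log\frac{\Lambda_X(G)}{\Lambda_Q(G)}<h-3\sqrt{hc}\Big)\le3e^{-c}.
\end{equation}
Let $(\omega_t)$ be a standard Brownian motion in $\R^n$, independent of $X$, and put $G_t=t\phi(X)+\omega_t$ for $0\le t\le2h$. Then $(X,G_{2h})$ has the law of $(X,G)$. The posterior of $X$ given $G_t$ is
\[
\pi_t(x)\propto Q(x)\exp\big(\langle\phi(x),G_t\rangle-t\|\phi(x)\|^2/2\big).
\]
Define $m_t=\sum_x\pi_t(x)\phi(x)$ and $\imath_t=\log(\pi_t(X)/Q(X))$. The variable in \eqref{eq:info} has the law of $\imath_{2h}$. By It\^o's formula, the logarithm of the normalizing sum of $\pi_t$ has differential $\langle m_t,dG_t\rangle-\frac12\|m_t\|^2dt$. It follows that
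\[
\imath_t=V_t+\tfrac12A_t,\qquad
V_t=\int_0^t\langle\phi(X)-m_s,d\omega_s\rangle,\qquad
A_t=\int_0^t\|\phi(X)-m_s\|^2ds.
\]
The integrand is bounded. Thus $\exp(-\vartheta V_t-\vartheta^2A_t/2)$ is a martingale for every $\vartheta$, in the filtration generated by $X$ and $\omega$. In particular, $e^{-\imath_t}$ is a martingale.

Let $a=h-\log h-c$ and $\vartheta=\sqrt{c/h}\le1$. Each of the following events has probability at most $e^{-c}$.
\begin{itemize}
\item \emph{The times at which $\imath_t\le a$ and $\|\phi(X)-m_t\|\le1$ have total length greater than $2$.} Given $G_t$, these two inequalities hold with probability at most
\[
e^aQ\{x:\|\phi(x)-m_t\|\le1\}\le e^{a-h}=e^{-c}/h.
\]
The expected total length is at most $2e^{-c}$, and Markov's inequality applies.
\item \emph{We have $\imath_t\ge a$ for some $t\le2h$, but $\imath_{2h}<a-c$.} Let $t_0$ be the first time at which $\imath_t\ge a$. Optional stopping gives $\E[e^{-\imath_{2h}}\one\{t_0\le2h\}]\le e^{-a}$, and Markov's inequality applies.
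\item \emph{We have $V_{2h}<-\vartheta A_{2h}/2-c/\vartheta$.} On this event, the exponential martingale with parameter $\vartheta$ exceeds $e^c$ at time $2h$.
\end{itemize}
Suppose that none of these events occurs. If $\imath_t\ge a$ at some time, then $\imath_{2h}\ge h-\log h-2c$. Otherwise $A_{2h}\ge2h-2$, and
\[
\imath_{2h}\ge(1-\vartheta)A_{2h}/2-c/\vartheta\ge h-1-2\sqrt{hc}.
\]
Both lower bounds are at least $h-3\sqrt{hc}$. This proves \eqref{eq:info}.

\medskip\noindent\textbf{Step 3: The effect of the attack.}
Using the index $J$ in the definition of $U(Y)$ gives
\[
-\log U(Y)\ge\log\frac{\Lambda_X(G)}{\Lambda_Q(G)}-\log\frac{\Lambda_X(G)}{\Lambda_Y(G)}-\log\mathcal E.
\]
With $v=\phi(X)-\phi(Y)$, we have
\[
\log\frac{\Lambda_X(G)}{\Lambda_Y(G)}=h\|v\|^2+\sqrt{2h}\,\langle v,Z\rangle.
\]
Since $\|v\|\le\rho\le1$ and $Z$ is independent of $v$, this exceeds $\rho^2h+2\sqrt{hc}$ with probability at most $e^{-c}$. Also, $\Pr(\log\mathcal E>c)\le e^{-c}$ and $c\le\sqrt{hc}$. Together with \eqref{eq:info}, these bounds give
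\[
-\log U(Y)\ge(1-\rho^2)h-6\sqrt{hc}\ge\log(1/\alpha)
\]
with probability at least $1-5e^{-c}=1-\beta$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:euclid}}\label{app:euclid}

Put $u=2r^2/\Delta^2$.

\medskip\noindent\textbf{Achievability.}
Let $Q\in\cQ(\Delta,H)$ and $\epsilon\in(0,1]$. Consider a Euclidean ball of radius $R$, where $2R^2=(1-\epsilon)\Delta^2$, and suppose that its preimage has mass $q>0$. Draw $X,X'$ independently from $Q$ conditioned on that preimage. Then $\Pr(d(X,X')\le\Delta)\le e^{-H}/q$, so
\[
\Delta^2(1-e^{-H}/q)\le\E\|\phi(X)-\phi(X')\|^2\le2R^2.
\]
Therefore $q\le e^{-H}/\epsilon$. With $\epsilon=1-u$, we have $R=r$, and the scheme of Lemma~\ref{lem:opt} gives the bound on $E_\opt$.

For $E_\fix$, we may assume that the claimed bound is positive. Then $H>49$ and $(1-u)H>1$. Take $\epsilon=1/H$, and apply Theorem~\ref{thm:scheme} to $\phi/R$ with
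\[
h=H-\log H,\qquad\rho^2=\frac{r^2}{R^2}=\frac{uH}{H-1}<1.
\]
Since $h\le H-1$, we have $(1-\rho^2)h\ge(1-u)H-\log H$. The claim follows from $\log H\le\sqrt{H\log(5/\beta)}$.

\medskip\noindent\textbf{Converse.}
Define $a>0$ and $\varrho\in(0,1)$ by
\[
2a^2=(1+1/H)\Delta^2,\qquad a^2(1-\varrho^2)=(1-1/H)r^2.
\]
Then $\varrho^2=1-u\frac{H-1}{H+1}\le1-u+2/H$. Let $\cX$ be the union of the outer cube $\{\pm a/\sqrt n\}^n$ and the inner cube $\{\pm\varrho a/\sqrt n\}^n$. Let $A$ consist of $K=\lceil e^H\rceil$ independent uniform points of the outer cube. On the outer cube, let $W$ flip each sign independently with probability $(1-\varrho)/2$ and then multiply by $\varrho$. On the inner cube, let $W$ be the identity.

As $n\to\infty$, the squared distances between the $K$ points converge in probability to $2a^2>\Delta^2$. The squared displacement of an outer point under $W$ converges to $a^2(1-\varrho^2)<r^2$. Choose $n$ so that the probability that the points are not separated and the probability of a displacement greater than $r$ sum to at most $(1-\beta)/2$. Cancelling displacements greater than $r$ turns $W$ into an attack of radius $r$.

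Fix a detector and a key distribution with $\beta_0\le\alpha$. On the outer cube, put $f_\zeta(x)=\gamma(\varrho x,\zeta)$. Then $W\gamma_\zeta=\mathsf T_\varrho f_\zeta$, where $\mathsf T_\varrho$ averages over the sign flips. Bonami's hypercontractive inequality \cite[Chs.~9--10]{odonnell} states that, under the uniform measure, $\|\mathsf T_\varrho f\|_q\le\|f\|_p$ for $q>1$ and $p=1+\varrho^2(q-1)$. Hence
\[
\E_\zeta\E_A\max_{x\in A}W\gamma_\zeta(x)
\le K^{1/q}\,\E_\zeta\|\mathsf T_\varrho f_\zeta\|_q
\le K^{1/q}\,\E_\zeta\|f_\zeta\|_p
\le K^{1/q}\alpha^{1/p}.
\]
The last step uses $f_\zeta^p\le f_\zeta$ and Jensen's inequality. By Lemma~\ref{lem:select} and the choice of $n$, the inequality $\beta^*_\fix(\alpha)\le\beta$ implies $(1-\beta)/2\le K^{1/q}\alpha^{1/p}$. Take $q=\sqrt H$. Since $p/q\le\varrho^2+1/q$ and $p\le q$,
\[
\log\frac1\alpha\le\Big(1-u+\frac2H+\frac1{\sqrt H}\Big)(H+1)+\sqrt H\log\frac2{1-\beta}
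\le(1-u)H+C_\beta\sqrt H.
\]
This proves part 2. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:block}}\label{app:block}

\noindent\textbf{Step 1: The two choices are far apart.}
Let $b_h=(Mk)^h$ and $\epsilon_h=2h\log_2M/k$. We show by induction that, for every node $v$ of height $h$, every $z$, and every integer $a$ not divisible by $p_v$,
\begin{equation}\label{eq:lcs}
\LCS\big(w_v(z),w_v(z+ae_v)\big)\le\epsilon_hb_h.
\end{equation}
For a leaf, the two letters differ, so \eqref{eq:lcs} holds.

Let $h\ge1$, and view a common subsequence as an order-preserving matching. Each word consists of $Mk$ tagged child words, which we call \emph{cells}. Say that cell $i$ of the first word and cell $i'$ of the second are \emph{linked} if they contain a matched pair of letters.

Every letter names its leaf, so linked cells belong to the same child, and $i\equiv i'\pmod k$. The linked pairs $(i,i')$ form a chain in the coordinatewise order. Because of the congruence and $k\ge2$, the sum $i+i'$ increases by at least $2$ at each step of this chain. There are therefore at most $Mk$ linked pairs. Their row indices $(j,j')$ also form a chain, so they take fewer than $2M$ distinct values.

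The tags of linked cells agree, which gives $j-j'\equiv a\pmod{p_v}$. In particular, $0<|j-j'|<M$. If the cells belong to the child $c$, then without their tags they are $w_c(z+je_c)$ and $w_c(z+j'e_c)$. When $p_c$ does not divide $j-j'$, the induction hypothesis limits them to $\epsilon_{h-1}b_{h-1}$ matches. The integer $j-j'$ has at most $\log_2M$ prime factors, and the children have distinct primes. Hence at most $2M\log_2M$ linked pairs have $p_c\mid j-j'$. The total number of matches is at most
\[
Mk\,\epsilon_{h-1}b_{h-1}+2M(\log_2M)\,b_{h-1}=\epsilon_hb_h.
\]
This proves \eqref{eq:lcs}. Part 1 follows because $\epsilon_L\le1/2$.

\medskip\noindent\textbf{Step 2: The noise and its cost.}
All variables introduced here are independent. For each internal node $v$, let
\[
J_v=\sum_{q=2}^{\bar p^{\,t}}J_{v,q},\qquad J_{v,q}\sim\Unif\{0,\dots,q-1\}.
\]
Then $0\le J_v\le\bar p^{\,2t}\le\theta M/L$. Let $F$ be a uniformly random set of $\lceil\theta k^L\rceil$ leaves, and let $I_v\sim\Unif(\Z_{p_v})$ for each leaf $v$. Define
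\[
N=\sum_{v\text{ internal}}J_vu_v+\sum_{v\in F}I_ve_v.
\]

Add these terms to $z$ one at a time. Each occurrence of a node $v$ in the block is a word $w_v(z+je_v)$, for some $j$, carrying tags from the strict ancestors of $v$. These tags are constant along the occurrence and are unaffected by $u_v$. By \eqref{eq:shift}, adding $J_vu_v$ deletes the first $J_v$ rows of each occurrence and appends $J_v$ new rows. Nothing else in the block changes. The cost is at most a fraction $\theta/L$ of the length of these occurrences.

The occurrences of the nodes at any given height partition the block. All internal nodes together therefore cost at most $\theta b$. Each leaf accounts for $b/k^L$ letters, so the leaf terms cost at most $\lceil\theta k^L\rceil b/k^L\le2\theta b$. The triangle inequality gives part 2.

\medskip\noindent\textbf{Step 3: Fourier coefficients of the noise.}
The characters of $\G$ are $\chi(z)=\exp(2\pi\mathrm i\sum_vn_vz_v/p_v)$ with $n_v\in\Z_{p_v}$. Call $v$ \emph{active} if $n_v\ne0$. We claim that
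\begin{equation}\label{eq:fourier}
|\E\chi(N)|\le e^{-\theta t^L}\quad\text{whenever the root is active.}
\end{equation}

Suppose first that some active internal node $v$ has fewer than $t$ active children. The primes of $v$ and its children are distinct. Hence $\chi(u_v)$ is a root of unity whose order $q$ is the product of the primes of the active nodes among them. In particular, $2\le q\le\bar p^{\,t}$. Then $\E[\chi(u_v)^{J_{v,q}}]=0$, and independence gives $\E\chi(N)=0$.

Otherwise, every active internal node has at least $t$ active children, so there are at least $t^L$ active leaves. If $F$ contains an active leaf $v$, averaging over $I_v$ gives zero. The set $F$ avoids all active leaves with probability at most $(1-\theta)^{t^L}$. This proves \eqref{eq:fourier}.

\medskip\noindent\textbf{Step 4: The gain from one choice.}
Put $g(s)=\E_Nf(s+N)$. Then
\[
\max\{g(s),g(s+e_o)\}=\frac{g(s)+g(s+e_o)}2+\Big|\frac{g(s)-g(s+e_o)}2\Big|.
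\]
The first term has mean $\E f(S)$. Since $p_o=2$,
\[
\frac{g(s)-g(s+e_o)}2=\sum_{\chi:\ n_o=1}\widehat f(\chi)\,\E[\chi(N)]\,\chi(s).
\]
By Parseval's identity, \eqref{eq:fourier} and $|f|\le1$, this function has $L^2$ norm at most $e^{-\theta t^L}$ under the uniform measure. Its $L^1$ norm is no larger, which proves part 3. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:edit}}\label{app:edit}

\subsection{Achievability}

We use the theorem of Ostrovsky and Rabani \cite{or}: there is a constant $C_0$ such that, for every $n\ge3$, some map $\psi:\{0,1\}^n\to\ell_1$ satisfies
\[
\mathrm{ed}(x,y)\le\|\psi(x)-\psi(y)\|_1\le e^{C_0\Psi(n)}\,\mathrm{ed}(x,y)
\]
for all $x,y$, where $\mathrm{ed}$ is the Levenshtein distance.

Let $\cV=\{1,\dots,q\}$. Encode the token $v$ as $1^v0^{q+1-v}$, and write $\tilde x$ for the encoding of a text $x$. Clearly $d(\tilde x,\tilde y)\le(q+1)d(x,y)$. For the other direction, take an optimal matching, which leaves $D=d(\tilde x,\tilde y)$ bits unmatched in each word. All but at most $2D$ codewords of $\tilde x$ are matched completely to a contiguous substring of $\tilde y$. The pattern $01$ occurs exactly at codeword boundaries, so each such substring is the encoding of one token of $y$. Thus $d(x,y)\le2D$.

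Every finite $\ell_1$ metric is a squared Euclidean metric, because $|a-a'|$ is the squared $L^2(\R)$ norm of $\one_{(-\infty,a]}-\one_{(-\infty,a']}$. Composing these maps and rescaling gives $\phi:\cV^T\to\R^n$, for some $n$, with
\[
d(x,y)\le\|\phi(x)-\phi(y)\|^2\le\tfrac12e^{C\Psi(T)}d(x,y),
\]
where $C$ depends only on $q$. Every model in $\cQ(\Delta,H)$ belongs to $\cQ(\sqrt\Delta,H)$ for this Euclidean metric. An attack of radius $r$ has squared Euclidean radius at most $\frac12e^{C\Psi(T)}r$. Part 1 now follows from Theorem~\ref{thm:euclid}.

\subsection{Binary Encoding of the Hard Models}

The following alphabet reduction is standard; compare \cite{ako}.

\begin{lemma}\label{lem:code}
Let $T\ge2$, $|\Sigma|\le T$, $u=\lceil\log_2T\rceil$ and $\ell=128u$. There is an injective map $\enc:\Sigma\to\{0,1\}^\ell$ with the following property. If $x,y\in\Sigma^n$ and no two adjacent letters of $x$ are equal, then
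\[
\frac\ell{512}\,d(x,y)\le d(\enc(x),\enc(y))\le\ell\,d(x,y).
\]
\end{lemma}

\begin{IEEEproof}
A ball of radius $u$ in $\{0,1\}^{32u}$ has at most $\binom{32u}u^22^u\le(2(32e)^2)^u\le2^{14u}$ elements. Choose the codewords independently and uniformly. Since $T^2\ell^22^{-18u}<1$, a union bound gives a code in which substrings of length $32u$ from different codewords are always at distance greater than $u$.

The upper bound is immediate. For the lower bound, take an optimal matching of $\enc(x)$ and $\enc(y)$, with $D$ unmatched bits in each. Let $I_i$ be the interval of $\enc(y)$ spanned by the partners of the $i$th codeword of $\enc(x)$. These intervals are disjoint and ordered. Call $i$ \emph{good} if that codeword and $I_i$ together contain at most $u$ unmatched bits, and \emph{bad} otherwise. There are at most $2D/u$ bad indices.

Let $i$ be good, so that $|I_i|\ge127u$. Let $j(i)$ index the codeword of $\enc(y)$ that contains the middle position of $I_i$. This codeword shares at least $63u$ positions with $I_i$. Take a window of $32u$ shared positions. Its partners span an interval in $\enc(x_i)$. Extend or truncate that interval, within $\enc(x_i)$, to length $32u$. At least $31u$ matched pairs remain between the two windows. The property of the code therefore gives $y_{j(i)}=x_i$.

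The map $j$ is nondecreasing on good indices. If $i$ and $i+1$ are both good, then $j(i)<j(i+1)$, because $x_i\ne x_{i+1}$. After discarding each bad index and its predecessor, $j$ is strictly increasing and defines a common subsequence of $x$ and $y$. Hence $d(x,y)\le4D/u=512D/\ell$.
\end{IEEEproof}

\subsection{Converse}

Put $\xi=\log T$. Take parameters that satisfy \eqref{eq:params} and
\begin{equation}\label{eq:params2}
\theta t^L\ge2\xi^2,\qquad m:=\lfloor T/(b\ell)\rfloor\ge1,
\end{equation}
where $\ell$ is as in Lemma~\ref{lem:code}. We choose them in Step 4. Note that $mb\ell\ge T/2$.

\medskip\noindent\textbf{Step 1: The models.}
For $z=(z^1,\dots,z^m)\in\G^m$, form the word
\[
\big([1]w_o(z^1)\big)\big([2]w_o(z^2)\big)\cdots\big([m]w_o(z^m)\big).
\]
Each letter consists of a block index, a leaf, and $L+1$ residues. Since $\bar p^{\,L+1}\le M^L$, the alphabet has size at most $mk^L\bar p^{\,L+1}\le mb\le T$. Adjacent letters name different leaves. Apply Lemma~\ref{lem:code}, identify $0$ and $1$ with two tokens, and pad with zeros to length $T$. Call the result $\txt(z)$. A common suffix does not change $d$. The map $\txt$ is injective, because the letters whose row indices are all zero display every coordinate of $z$.

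For $a\in\{0,1\}^m$, write $ae_o=(a_1e_o,\dots,a_me_o)$. For $s\in\G^m$, let $Q_s$ be uniform on
\[
A_s=\{\txt(s+ae_o):a\in\{0,1\}^m\}.
\]
Before encoding, different blocks use disjoint alphabets, so their distances add. Suppose that $a$ and $a'$ differ in more than $m/4$ coordinates. By Lemmas~\ref{lem:block} and~\ref{lem:code}, the corresponding texts are at distance greater than
\[
\frac\ell{512}\cdot\frac m4\cdot\frac b2\ge2^{-13}T=\Delta.
\]
By Hoeffding's inequality, a uniform $a'$ differs from a given $a$ in at most $m/4$ coordinates with probability at most $e^{-m/8}$. Thus every $Q_s$ belongs to $\cQ(\Delta,H)$ with $H=m/8$.

\medskip\noindent\textbf{Step 2: The attack.}
Let $\mathbf N=(N_1,\dots,N_m)$ consist of independent copies of $N$. The attack maps $\txt(z)$ to $\txt(z+\mathbf N)$ and leaves all other texts unchanged. By Lemmas~\ref{lem:block} and~\ref{lem:code}, its radius is at most $3\theta bm\ell\le3\theta T$.

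\medskip\noindent\textbf{Step 3: The gains from the blocks only add.}
Put $\lambda=e^{-\theta t^L}$. Although the embedder has $2^m$ choices, we claim that for uniform $S\in\G^m$ and every $f:\G^m\to[0,1]$,
\begin{equation}\label{eq:tensor}
\E_S\max_{a\in\{0,1\}^m}\E_{\mathbf N}f(S+ae_o+\mathbf N)\le\E f(S)+m\lambda.
\end{equation}
The case $m=1$ is part 3 of Lemma~\ref{lem:block}. For $m>1$, let a prime denote the coordinates $2,\dots,m$, and define
\[
F(y,s')=\max_{a'}\E_{\mathbf N'}f(y,\,s'+a'e_o+\mathbf N')\in[0,1].
\]
Moving the maximum over $a'$ inside the expectation over $N_1$ can only increase the left side of \eqref{eq:tensor}. That side is therefore at most
\[
\E_{S'}\E_{S_1}\max_{a_1}\E_{N_1}F(S_1+a_1e_o+N_1,\,S')\le\E F(S_1,S')+\lambda,
\]
where we applied the case $m=1$ for each value of $S'$. The induction hypothesis for $f(y,\cdot)$, averaged over $y$, gives $\E F(S_1,S')\le\E f(S)+(m-1)\lambda$. This proves \eqref{eq:tensor}.

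Now fix any $\gamma$ and $P_\zeta$ with $\beta_0\le\alpha$, and any embedders for the models $Q_s$. Apply Lemma~\ref{lem:select} with $A=A_S$, and apply \eqref{eq:tensor} to $f(z)=\gamma(\txt(z),\zeta)$ for each key. The detection probability, averaged over $S$, is at most
\[
\E_S\E_\zeta\gamma(\txt(S),\zeta)+m\lambda\le\alpha+Te^{-2\xi^2}\le\alpha+T^{-\log T}.
\]
Some $s$ does no better than this average. This proves the bound on $\beta^*_\fix$ in \eqref{eq:collapse} with $r=3\theta T$ and $H=m/8$.

\medskip\noindent\textbf{Step 4: Parameters.}
In both cases, set
\[
L=\Big\lceil\frac{\log(2\xi^2/\theta)}{\log t}\Big\rceil,\qquad M=\big\lceil L\bar p^{\,2t}/\theta\big\rceil.
\]
We will take $k\ge t$, so that $k^L\ge t^L\ge2\xi^2/\theta$. It remains to check $k\ge4L\log_2M$ and to estimate $m$. Chebyshev's bound on the primes gives $\log\bar p=O(\log k)$.

For part 2, take
\[
\theta=\tfrac13e^{-\kappa\Psi(T)},\qquad t=\big\lceil\sqrt\xi/\log\xi\big\rceil,\qquad k=\lceil\xi^2\rceil.
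\]
Then $t\log\bar p=O(\sqrt\xi)=o(\Psi(T))$ and $\log t=(\frac12+o(1))\log\xi$. Consequently,
\[
\log(Mk)=(\kappa+o(1))\Psi(T),\qquad
L=(2\kappa+o(1))\frac{\Psi(T)}{\log\xi},\qquad
\log b=(2\kappa^2+o(1))\xi.
\]
For large $T$, we have $4L\log_2M=O(\xi)\le k$ and $m=T^{1-2\kappa^2-o(1)}\ge1$.

For part 3, take $\theta=\delta/3$, $t=2$ and $k=L^2$. Then $L=\Theta(\log\xi)$ and $\log M=O(\log L)$, so $4L\log_2M\le k$ for large $T$. Moreover, $\log b=O(L\log L)$, which gives $m\ge T/(\log T)^{O(\log\log\log T)}$.

In both cases, $r\le\Delta/2$ for large $T$. Lemma~\ref{lem:opt} then gives $\beta^*_\opt(e^{-H})=0$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:dichotomy}}\label{app:dichotomy}

\noindent\textbf{Statement 2 implies statement 3.}
Let $Q\in\cQ(1,H)$, and let $D$ be a closed Euclidean unit ball. A maximal separated set of support points in $\phi^{-1}(D)$ has fewer than $K$ elements. The unit balls around these elements cover all support points in $\phi^{-1}(D)$, so $Q(\phi^{-1}(D))\le Ke^{-H}$. Apply Theorem~\ref{thm:scheme} with $h=H-\log K$ and $\rho^2=C_1r$. This gives statement 3 with $C_2=\max\{C_1,6+\log K\}$. If $h\le0$ or $\rho>1$, the claimed bound is negative and holds trivially.

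\medskip\noindent\textbf{Statement 3 implies statement 1.}
Take $r=1/(2C_2)$ and $\alpha=\beta=1/4$, and choose $H$ large enough that the lower bound on $E_\fix$ exceeds $\log4$.

\medskip\noindent\textbf{Statement 1 implies statement 2.}
Fix $\cX\in\mathfrak M$, and put $K=\lceil e^H\rceil$ and $\eta=1-\alpha-\beta$. Let $\mathcal A$ be the collection of separated subsets of size $K$. If $\mathcal A$ is empty, a constant map suffices. Otherwise, define
\[
\Var_A\phi=\frac1{2K^2}\sum_{x,y\in A}\|\phi(x)-\phi(y)\|^2,\qquad
\sigma^2=\max_\phi\min_{A\in\mathcal A}\Var_A\phi,
\]
where the maximum is over maps $\phi:\cX\to\R^{|\cX|}$ with $\|\phi(x)-\phi(y)\|^2\le d(x,y)$. It suffices to prove
\begin{equation}\label{eq:sigma}
\sigma^2\ge\frac{r\eta^3}{8K}.
\end{equation}
Indeed, for a maximizer $\phi$, the map $2\phi/\sigma$ has variance at least $4$ on each $A\in\mathcal A$, whereas points in a unit ball have variance at most $1$. Statement 2 then holds with the stated $C_1$.

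\emph{Duality.} The arrays $\Gamma_{xy}=\|\phi(x)-\phi(y)\|^2$ form a convex cone, and $\Var_A$ is linear in $\Gamma$. Thus $\sigma^2$ is the value of the convex program that maximizes $v$ over this cone, subject to $v\le\Var_A\Gamma$ for $A\in\mathcal A$ and $\Gamma_{xy}\le d(x,y)$ for $x\ne y$. The point $(v,\Gamma)=(-1,0)$ satisfies these inequalities strictly. By Lagrange duality, there are multipliers $\pi_A\ge0$ and $w_{xy}=w_{yx}\ge0$ such that
\[
\sigma^2=\sup_{v,\Gamma}\Big[v+\sum_A\pi_A(\Var_A\Gamma-v)+\sum_{\{x,y\}}w_{xy}\big(d(x,y)-\Gamma_{xy}\big)\Big].
\]
Finiteness in $v$ forces $\sum_A\pi_A=1$. Homogeneity in $\Gamma$ then gives $\sum_{\{x,y\}}w_{xy}d(x,y)=\sigma^2$ and
\begin{equation}\label{eq:poincare}
\E_{A\sim\pi}\Var_Af\le\mathcal D(f):=\sum_{\{x,y\}}w_{xy}\big(f(x)-f(y)\big)^2\quad\text{for all }f:\cX\to\R.
\end{equation}

\emph{The attack.} Let $\mu_0=\E_{A\sim\pi}\Unif(A)$ and $\mu=\frac12\mu_0+\frac12\Unif(\cX)$. Consider the continuous-time Markov chain that jumps from $x$ to $y$ at rate $w_{xy}/\mu(x)$. It is reversible with respect to $\mu$ and has Dirichlet form $\mathcal D$. Let $W_t$ be its transition kernel at time $t$. Since $\lambda e^{-2\lambda t}\le1/(2et)$ for all $\lambda\ge0$, the spectral theorem gives
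\begin{equation}\label{eq:smooth}
\mathcal D(W_tf)\le\frac1{2et}\quad\text{for all }f:\cX\to[0,1].
\end{equation}
Started from $\mu$, the chain travels an expected total distance $2t\sigma^2$ by time $t$. Started from $\mu_0\le2\mu$, it therefore ends farther than $r$ from its starting point with probability at most $4t\sigma^2/r$. The attack runs the chain for time $t$, and returns the original text if the endpoint is farther than $r$ from it.

\emph{The bound.} Draw $A\sim\pi$ and use the model $\Unif(A)\in\cQ(1,H)$. Under any distortion-free embedder, $X\sim\mu_0$. For every function $f$,
\[
\max_{x\in A}f(x)\le\frac1K\sum_{x\in A}f(x)+\sqrt{K\,\Var_Af}.
\]
Apply this to $f=W_t\gamma_\zeta$, and note that $\E_\zeta W_t\gamma_\zeta(x)\le\alpha$ for every $x$. Lemma~\ref{lem:select}, Jensen's inequality, \eqref{eq:poincare} and \eqref{eq:smooth} give
\[
1-\beta^*_\fix(\alpha)\le\alpha+\sqrt{\frac K{2et}}+\frac{4t\sigma^2}r.
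\]
For $t=K/\eta^2$, the square root is at most $\eta/2$. Since $\beta^*_\fix(\alpha)\le\beta$, we obtain $4t\sigma^2/r\ge\eta/2$, which is \eqref{eq:sigma}. \hfill$\blacksquare$

\end{document}
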